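\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{A Mobility Edge for the Laplacian on Random Complexes\\ of Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

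\begin{document}
\maketitle

\begin{abstract}
We study the eigenvectors of the up Laplacian of the Linial--Meshulam complex $Y_{q+1}(n,p)$, for fixed $q\geq1$ and fixed $p\in(0,1)$. We prove that each tail of its Gaussian--semicircle spectrum contains a sharp localization transition, located at
\[
np\pm(1+o(1))\sqrt{(q+1)p(1-p)\,n\log n}.
\]
Beyond these two points, all but a vanishing fraction of the nontrivial eigenvectors are concentrated on a single $q$-face. At energies between them, all but a vanishing fraction have polynomially small entries. The number of localized eigenvectors is $N^{1/2+o(1)}$, where $N=\binom n{q+1}$. We also prove that every nontrivial unit eigenvector, localized or not, has $\ell^1$ norm $N^{1/2-o(1)}$. All statements hold with probability tending to one.
\end{abstract}

\tableofcontents

\section{Introduction}

The Linial--Meshulam complex $Y_{q+1}(n,p)$ \cite{LM,MW} is the basic higher-dimensional counterpart of the Erd\H{o}s--R\'enyi graph. It has $n$ vertices and all faces of dimension at most $q$, and it contains each $(q+1)$-simplex with probability $p$, independently. Its up Laplacian $L_q^{\mathrm{up}}$ acts on functions on the $N=\binom n{q+1}$ faces of dimension $q$.

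Gundert and Wagner \cite{GW} proved that the nontrivial Laplacian eigenvalues concentrate, and Knowles and Rosenthal \cite{KR} proved the semicircle law for the adjacency matrix. Dong \cite{Dong} recently determined the shape of the Laplacian spectrum for fixed $p$. In our normalization, his theorem says that the empirical eigenvalue distribution of
\[
H=\frac{L_q^{\mathrm{up}}-\EE[L_q^{\mathrm{up}}]}{\sqrt{np(1-p)}}
\]
converges to the Gaussian--semicircle law $\mathcal N(0,1)\boxplus\operatorname{SC}(q+1)$. For graphs this goes back to \cite{BDJ,DJ}.

The two components of this law come from the decomposition $H=D+A$ into degree fluctuations and adjacency fluctuations. They act on eigenvectors in opposite ways: the diagonal matrix $D$ pins an eigenvector to one face, while $A$ spreads it out. The limit law does not say which effect prevails at a given energy. In the language of Anderson localization, the question is whether $H$ has a \emph{mobility edge}, and where it lies.

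In this paper we answer this question for all fixed $q\geq1$ and $p\in(0,1)$. The spectrum of $H$ extends to $\pm(1+o(1))\sqrt{2\log N}$. Theorem~\ref{thm:main} shows that for eigenvalues of size $\alpha\sqrt{\log N}$, all but a polynomially small fraction of the unit eigenvectors $u$ satisfy
\[
\boxed{
\begin{aligned}
\|u\|_\infty&\leq n^{-c} &&\text{if }\alpha<1,\\
\|u\|_\infty&=1-o(1) &&\text{if }1<\alpha<\sqrt2.
\end{aligned}}
\]
For $\alpha>\sqrt{3/2}$ there are no exceptions. We do not find the optimal exponent $c$, and we claim nothing at $\alpha=1$.

For $q=0$, Huang and Landon \cite{HL} proved delocalization and universality at bounded energies, and Campbell, Luh and O'Rourke \cite{CLO1,CLO2} analysed the extreme eigenvalues. Mobility edges have been established for L\'evy matrices \cite{ABL}, for the Anderson model on regular trees and random regular graphs of large degree \cite{AL,LL}, and for a Rosenzweig--Porter model \cite{CEH}. Those models are mean-field or tree-like. For $q\geq1$ the matrix $H$ is neither. It lives on a Johnson graph, which is full of short cycles, and each row has only $O(N^{1/(q+1)})$ nonzero entries. Moreover, its disorder is discrete, and the same variables determine $D$ and $A$.

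The location of the transition has a simple heuristic explanation. A face of unusually large degree carries an approximate eigenvector whose entries at distance $j$ have size about $n^{-j/2}$. Two typical faces are at distance $q+1$. Near the energy $\alpha\sqrt{\log N}$ we must therefore compare
\[
\boxed{\text{tunnelling amplitude}\approx N^{-1/2}
\qquad\text{with}\qquad
\text{level spacing}\approx N^{-1+\alpha^2/2}.}
\]
The two agree at $\alpha=1$. This is Mott's criterion, as used in \cite{ASW,ADK}. Resonances between adjacent faces alone would give the smaller value $\alpha=(q+1)^{-1/2}$. The transition is thus driven by resonances across the whole complex, in the spirit of the resonant delocalization found on trees by Aizenman and Warzel \cite{AW}.

Both halves of the proof must work at the scale $N^{-1/2}$, far below the lattice spacing $n^{-1/2}$ of the degrees. For delocalization we avoid a local law at this scale. We first show that all approximate eigenvectors have nearly maximal $\ell^1$ norm. From any cluster of $N^\gamma$ eigenvalues within distance $N^{-1/2}$ of an energy $\lambda$ in the tail, we then construct an approximate solution of $(H-\lambda)w=e_y$ for every face $y$. Such a solution forces $u(y)$ to be small. Nets and test vectors were used for delocalization by Rudelson and Vershynin \cite{RV1,RV2}, and we borrow those ideas. For localization we follow the general plan of Alt, Ducatez and Knowles \cite{ADK} for sparse graphs: attach an approximate eigenvalue to each site of large degree, and use the randomness in successive spheres to separate these values. Here the separation comes from a three-face Wegner estimate, proved by discrete integration by parts.

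The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and collects basic estimates. Section~\ref{sec:results} states the two main results and proves the first. Section~\ref{sec:deloc} treats delocalization, Section~\ref{sec:loc} treats localization, and Section~\ref{sec:final} completes the proof of the second.

\section{Preliminary}\label{sec:prelim}

Throughout, $q\geq1$ and $p\in(0,1)$ are fixed and $n$ is large. We put
\[
d=q+1,\qquad N=\binom nd,\qquad \ell=\sqrt{\log n}.
\]
The letters $c,C$ denote positive constants, and $L$ denotes a quantity $(\log n)^C$. They may depend on all fixed parameters and change from line to line. An estimate holds \emph{with very high probability} (w.v.h.p.) if, for each fixed $B$, it holds with probability at least $1-N^{-B}$, with constants that may depend on $B$. This notion is stable under polynomially many intersections. Unmarked norms are Euclidean or operator norms.

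\subsection{Linial--Meshulam model}

We call the $d$-subsets $x,y,z$ of $[n]$ \emph{faces}, and the $(d+1)$-subsets $\tau$ \emph{cells}. A cell containing $x$ is a \emph{coface} of $x$. We set $\dist(x,y)=|x\setminus y|$. There are $O(n^j)$ faces at distance $j$ from a given face.

Let $b_\tau\in\RR^N$ be the boundary of $\tau$, with entries $\pm1$ on the $d+1$ faces of $\tau$. The coboundary of $w\in\RR^N$ is $\delta w(\tau)=b_\tau^\top w$. We write $\delta$ for the coboundary in every degree, including that of the empty set, and $\partial=\delta^\top$. On the full simplex with $n$ vertices,
\begin{equation}\label{eq:hodge}
\partial\partial=0,\qquad \partial\delta+\delta\partial=nI .
\end{equation}
Hence $\sum_\tau b_\tau b_\tau^\top=nP_q$, where $P_q$ is the orthogonal projection onto the span of the $b_\tau$; see \cite[Lemma 8]{GW}. In particular,
\begin{equation}\label{eq:frame}
\|\delta w\|^2\leq n\|w\|^2,
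\qquad\text{and}\qquad
|u(x)|\leq\frac1n\sum_{\tau\supset x}|\delta u(\tau)|\quad\text{for }u\in\im P_q .
\end{equation}

Let $\xi_\tau$ be independent $\operatorname{Bernoulli}(p)$ variables. Then $L_q^{\mathrm{up}}=\sum_\tau\xi_\tau b_\tau b_\tau^\top$ and
\[
H=\sum_\tau h_\tau b_\tau b_\tau^\top=D+A,\qquad h_\tau=\frac{\xi_\tau-p}{\sqrt{np(1-p)}} .
\]
Here $D$ is diagonal with entries $D_x=\sum_{\tau\supset x}h_\tau$, and $A$ has zero diagonal. We have $\EE h_\tau^2=1/n$ and $c\leq\sqrt n\,|h_\tau|\leq C$. The matrix $W_n$ of \cite{Dong} is $\sqrt{p(1-p)}\,H$.

The matrix $H$ vanishes on $\ker P_q$. Its eigenvectors in $\im P_q$ are called \emph{nontrivial}. A nontrivial eigenvector with eigenvalue $\lambda$ is an eigenvector of $L_q^{\mathrm{up}}$ with eigenvalue $np+\lambda\sqrt{np(1-p)}$. Replacing $(\xi,p)$ by $(1-\xi,1-p)$ turns $H$ into $-H$, so it is enough to study the upper tail.

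To isolate the variables at a face $x$, put $c_\tau=b_\tau(x)b_\tau-e_x$ for $\tau\supset x$. These vectors have norm $\sqrt d$, and their supports are disjoint and avoid $x$. Thus
\begin{equation}\label{eq:cavity}
H=H^x+D_xe_xe_x^\top+ae_x^\top+e_xa^\top+V,
\qquad a=\sum_{\tau\supset x}h_\tau c_\tau,\quad V=\sum_{\tau\supset x}h_\tau c_\tau c_\tau^\top ,
\end{equation}
with $\|a\|\leq C$ and $\|V\|\leq Cn^{-1/2}$. The matrix $H^x$ is independent of $(h_\tau)_{\tau\supset x}$, and its row and column at $x$ are zero.

\subsection{Random matrix theory}

We use four standard inequalities. In the first three, the $\omega$'s are independent, centered and bounded by $1$.
\begin{enumerate}
\item[(I1)] For fixed symmetric $m\times m$ matrices $M_i$ \cite[Theorem 1.3]{Tropp},
\[
\Pr\Big(\Big\|\sum_i\omega_iM_i\Big\|\geq t\Big)\leq2m\exp\Big(-t^2\Big/\,8\Big\|\sum_i M_i^2\Big\|\Big).
\]
The case $m=1$ is Hoeffding's inequality.
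\item[(I2)] A symmetric $m\times m$ matrix with entries $\omega_{ij}$, $i\leq j$, has norm at most $C\sqrt m$ with probability at least $1-4e^{-m}$ \cite[Section 4.4]{Ver}.
\item[(I3)] For a fixed matrix $M$ (the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}),
\[
\Pr\big(|\omega^\top M\omega-\EE\,\omega^\top M\omega|\geq t\big)\leq2\exp\big(-c\min\{t^2/\|M\|_{\mathrm{HS}}^2,\ t/\|M\|\}\big).
\]
\item[(I4)] Let $f$ be a real function of independent bits. If at every point the squared changes of $f$ under single flips sum to at most $v$, then $\Pr(|f-\EE f|>t)\leq2e^{-t^2/(2v)}$ \cite[Theorem 6.7]{BLM}.
\end{enumerate}
Since $\|\sum_\tau(b_\tau b_\tau^\top)^2\|=(d+1)n$, inequality (I1) gives
\begin{equation}\label{eq:series}
\Big\|\sum_\tau\omega_\tau b_\tau b_\tau^\top\Big\|\leq C\ell\sqrt n\qquad\text{w.v.h.p.}
\end{equation}
The same bound holds for sums over simplices of any lower dimension.

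\begin{lemma}\label{lem:basic}
W.v.h.p.\ $\|A\|\leq C$ and $\|D\|\leq\|H\|\leq C\ell$. For fixed $\alpha>0$ and $j\leq3$ distinct faces $x_1,\dots,x_j$,
\begin{equation}\label{eq:tail}
\Pr\big(D_{x_i}\geq\alpha\sqrt{\log N}+O(1)\text{ for all }i\big)=N^{-j\alpha^2/2+o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $H$ is \eqref{eq:series}. Two adjacent faces share exactly one $(d-1)$-set $\rho$. Hence $A=\sum_\rho A_\rho$, where $A_\rho$ is the block of $A$ on the faces containing $\rho$. By (I2), all $\|A_\rho\|\leq C$. Each face belongs to $d$ blocks, so $|w^\top Aw|\leq Cd\|w\|^2$.

For $j=1$, \eqref{eq:tail} is the classical moderate deviation estimate for the binomial law. Two faces have at most one common coface. Deleting the shared variables makes the $D_{x_i}$ independent and changes them by $O(n^{-1/2})$, which gives the general case.
\end{proof}

\subsection{The truncated resolvent}\label{sec:trunc}

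Fix $0<\alpha_0<\alpha$, and put $E=\alpha\sqrt{\log N}$ and $E_0=\alpha_0\sqrt{\log N}$. Define
\[
Z=\{x:D_x>E_0\},\qquad Z'=\{x:D_x>E_0-1\}.
\]
Let $U$ be the diagonal matrix with entries $U_x=(D_x-E_0)_+$, and let $\widehat H=H-U$. Let $J=[(E+E_0)/2,\,C_1\ell]$, where $C_1$ is so large that $\|H\|+1\leq C_1\ell$ w.v.h.p. For $\lambda\in J$ put
\[
R=R(\lambda)=(\lambda-\widehat H)^{-1}.
\]
By Lemma~\ref{lem:basic}, $c\ell\leq\lambda-\widehat H\leq C\ell$ as quadratic forms. Together with the Neumann series in powers of $A$, this gives w.v.h.p.
\begin{equation}\label{eq:R}
\|R\|\leq C/\ell,\qquad R_{yy}\geq c/\ell,\qquad
\sum_{x:\,\dist(x,y)\geq j}R_{xy}^2\leq C\ell^{-2j-2}\quad(0\leq j\leq d).
\end{equation}

\begin{lemma}\label{lem:decay}
There is $c_0\in(0,1/2)$ such that w.v.h.p.\ every $(d-1)$-set lies in at most $n^{1-2c_0}$ faces of $Z'$, and for all $\lambda\in J$ and all faces $x,y$,
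\begin{equation}\label{eq:decay}
|R_{xy}|\leq Ln^{-\dist(x,y)/2},\qquad \sum_{z\in Z'\setminus\{y\}}R_{zy}^2\leq n^{-c_0}.
\end{equation}
\end{lemma}

\begin{proof}
Take $k=\lceil n^{1-2c_0}\rceil$ faces containing a given $(d-1)$-set. By Hoeffding's inequality for the sum of their $D_x$, they all lie in $Z'$ with probability at most $n^{-ck}$. There are at most $(en^{2c_0})^k$ choices, so the first claim holds for small $c_0$. Consequently $Z'$ has $O(n^{j-2c_0})$ faces at distance $j\geq1$ from $y$. The second bound in \eqref{eq:decay} therefore follows from the first.

For the first bound we may fix $\lambda$, since $R$ is Lipschitz in $\lambda$. Put $g=Re_y$, and let $S_\rho$ be the set of faces containing a vertex set $\rho$. We prove
\begin{equation}\label{eq:star}
\|g_{S_\rho}\|\leq Ln^{-|\rho\setminus y|/2}
\end{equation}
by induction on $|\rho|$. The case $\rho=x$ is the claim.

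If $\rho\subset y$, \eqref{eq:star} is trivial. Otherwise $y\notin S:=S_\rho$. Let $S'$ be the set of faces that miss exactly one vertex of $\rho$. Let $\widehat H^\circ$ be the $S^c\times S^c$ block of the truncated matrix formed after setting $h_\tau=0$ for all $\tau\supset\rho$. A face in $S'$ lies in exactly one such cell, and the other faces of $S^c$ lie in none. Hence $V'=\widehat H_{S^cS^c}-\widehat H^\circ$ is supported on $S'$ and has norm $O(n^{-1/2})$. With $g^\circ=(\lambda-\widehat H^\circ)^{-1}e_y$ we have
\[
g_S=(\lambda-\widehat H_{SS})^{-1}A_{SS^c}\,g_{S^c},\qquad
g_{S^c}-g^\circ=(\lambda-\widehat H^\circ)^{-1}(A_{S^cS}\,g_S+V'g_{S^c}).
\]
The vector $g^\circ$ is independent of $A_{SS^c}$. Hoeffding's inequality in each coordinate gives $\|A_{SS^c}g^\circ\|\leq Ln^{-1/2}\|g^\circ_{S'}\|$ w.v.h.p. Therefore
\[
\|g_S\|\leq Ln^{-1/2}\|g_{S'}\|+\frac C\ell\|g_{S^c}-g^\circ\|,\qquad
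\|g_{S^c}-g^\circ\|\leq\frac C\ell\big(\|g_S\|+n^{-1/2}\|g_{S'}\|\big).
\]
It follows that $\|g_S\|\leq Ln^{-1/2}\|g_{S'}\|$. Since $S'\subset\bigcup_{v\in\rho}S_{\rho\setminus\{v\}}$, the induction is complete.
\end{proof}

\section{Main Results}\label{sec:results}

Our first theorem shows that no eigenvector can decay much faster than the heuristic tunnelling amplitude $N^{-1/2}$. The second locates the mobility edge.

\subsection{The spreading of eigenvectors}

Every unit vector has $\|u\|_1\leq N^{1/2}$. Approximate eigenvectors of $H$ nearly attain this bound.

\begin{theorem}[Spreading]\label{thm:spread}
Fix $q\geq1$, $p\in(0,1)$ and $\varepsilon\in(0,1)$. W.v.h.p., every unit vector $u\in\im P_q$ such that $\|(H-\lambda)u\|\leq N^{-\varepsilon}$ for some $\lambda\in\RR$ satisfies
\[
\|u\|_1\geq N^{1/2-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Assume $\|H\|\leq C\ell$, and suppose that $u$ is a counterexample. We replace $u$ by a sparse vector from a small net, and then exclude the net by a union bound.

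\emph{Choice of a scale.} Put $\kappa=\varepsilon/2$, and let $u_1^*\geq u_2^*\geq\cdots$ be the absolute values of the entries of $u$. Choose $s$ maximizing $s^{1/2+\kappa}u_s^*$, and put $\theta=u_s^*$. Then
\begin{equation}\label{eq:weak}
u_j^*\leq\theta\,(s/j)^{1/2+\kappa}\qquad\text{for all }j.
\end{equation}
Summing squares gives $\theta\sqrt s\geq cN^{-\kappa}$. As $\theta s\leq\|u\|_1<N^{1/2-2\kappa}$, we obtain $s\leq N^{1-\kappa}$.

Write the number of cells with $|\delta u(\tau)|\geq\theta/2$ as $tsn$. Each face lies in at most $n$ of them. By \eqref{eq:weak}, the sum of $|\delta u|$ over these cells is at most
\[
n\int_0^{(d+1)ts}\theta\,(s/v)^{1/2+\kappa}\,dv\leq Cn\theta s\,t^{1/2-\kappa}.
\]
Summing \eqref{eq:frame} over the $s$ largest entries now gives $\theta s\leq\theta s/2+C\theta s\,t^{1/2-\kappa}$. Hence $t\geq2c_1$ for a constant $c_1\in(0,1)$.

\emph{The net.} Put $K=(\log n)^{1/\kappa}$. Form $w$ by keeping the $\lceil sK\rceil$ largest entries of $u$ and rounding them to $N^{-2}\mathbb Z$. Round $\lambda$ and $\theta$ down to the same grid. By \eqref{eq:weak}, $\|u-w\|\leq C\theta\sqrt s/\log n$. By \eqref{eq:frame}, only $o(sn)$ cells have $|\delta(u-w)(\tau)|\geq\theta/4$. Thus
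\begin{equation}\label{eq:net}
\#\{\tau:|\delta w(\tau)|\geq\theta/4\}\geq c_1sn,
\qquad \|(H-\lambda)w\|=o(\theta\sqrt s).
\end{equation}
For given $s$ there are at most $\exp(CsK\log n)$ triples $(w,\lambda,\theta)$.

\emph{The probability of one triple.} Fix a triple with the first property in \eqref{eq:net}, and a family $\cT$ of $\lceil c_1sn\rceil$ cells on which $|\delta w|\geq\theta/4$. Put $m=n/(K\log^2n)$.

Every nonempty subfamily of $\cT$ has a face that lies in at least one and at most $m$ of its members. Otherwise we could start from one member and replace its $d+1$ vertices in turn, each in more than $m$ ways, without leaving the subfamily. This would give $m^{d+1}/(d+1)!>nN^{1-\kappa}\geq|\cT|$ members.

We can therefore choose faces $y_1,y_2,\dots$ such that the sets
\[
\cT_i=\{\tau\in\cT:\ y_i\subset\tau,\ \ y_j\not\subset\tau\text{ for }j<i\}
\]
partition $\cT$ and satisfy $1\leq|\cT_i|\leq m$. Reveal the variables outside $\cT$, then those in $\cT_1$, then those in $\cT_2$, and so on. The coordinate $Y_i=((H-\lambda)w)(y_i)$ is determined at step $i$. It equals a previously known number plus $\sum_{\tau\in\cT_i}\pm h_\tau\delta w(\tau)$. Conditionally on the past, $\EE Y_i^2\geq\theta^2|\cT_i|/(16n)$ and $\EE Y_i^4\leq C(\EE Y_i^2)^2$. By the Paley--Zygmund inequality, the event $Y_i^2\geq\theta^2|\cT_i|/(32n)$ has conditional probability at least $c$.

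Let $I_i$ be the indicator of this event. Then $\EE\exp(-\sum_i|\cT_i|I_i/m)\leq\exp(-c|\cT|/m)$. Hence $\sum_iY_i^2\geq c\theta^2s$, except with probability $\exp(-csK\log^2n)$. This contradicts \eqref{eq:net}, and the exceptional probabilities can be summed over all triples and all $s$.
\end{proof}

\subsection{The mobility edge}

Let $(u_i)$ be any orthonormal eigenbasis of $H$ on $\im P_q$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$.

\begin{theorem}[Mobility edge]\label{thm:main}
Fix $q\geq1$, $p\in(0,1)$ and $\gamma>0$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] For fixed $\alpha\in(0,\sqrt2)$, the set $I_\alpha=\{i:|\lambda_i|\geq\alpha\sqrt{\log N}\}$ has $N^{1-\alpha^2/2+o(1)}$ elements. For fixed $\alpha>\sqrt2$ it is empty.
\item[(b)] There is $c=c(q,p,\gamma)>0$ such that, for all but at most $N^{1/2+\gamma}$ indices $i$,
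\[
\boxed{\|u_i\|_\infty\leq n^{-c}.}
\]
\item[(c)] For fixed $\alpha\in(1,\sqrt2)$ there is a constant $C$ such that, for all but at most $N^{3/2-\alpha^2+\gamma}$ indices $i\in I_\alpha$,
\[
\boxed{\|u_i\|_\infty^2\geq1-\frac C{\log n}.}
\]
\end{enumerate}
\end{theorem}

Take $\gamma$ small. If $\alpha<1$, the exceptions in (b) are a polynomially small fraction of $|I_\alpha|$. If $\alpha>1$, the same is true of the exceptions in (c). By (a), both remarks apply equally to any energy band $I_\alpha\setminus I_{\alpha'}$ with $\alpha'>\alpha$. The transition therefore occurs at $|\lambda|\sim\sqrt{\log N}$.

Letting $\alpha\downarrow1$ shows that exactly $N^{1/2+o(1)}$ eigenvectors have $\|u_i\|_\infty\geq1/2$. For $\alpha^2>3/2$, part (c) allows no exception.

The delocalized eigenvectors in the tails are far from uniform. If $\lambda_i\geq E$, the equation $(\lambda_i-D)u_i=Au_i$ shows that $u_i$ has norm $O(1/\ell)$ outside the sparse set $Z$.

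\begin{example}
In $Y_2(n,1/2)$ the nontrivial Laplacian spectrum extends to about $n/2\pm\sqrt{n\log n}$. The mobility edges are at about $n/2\pm\sqrt{(n\log n)/2}$, and $n^{1+o(1)}$ eigenvectors are concentrated on a single edge.

For $q=3$ and $\alpha=0.8$, only a fraction $n^{-0.28+o(1)}$ of the faces with $D_x\geq\alpha\sqrt{\log N}$ are expected to have a neighbour of the same kind. Almost all eigenvectors at this energy are nevertheless delocalized.
\end{example}

\section{Proof of the mobility edge}

\subsection{Delocalization}\label{sec:deloc}

We use the notation of Section~\ref{sec:trunc} and prove two statements.

\begin{proposition}[Clusters are delocalized]\label{prop:cluster}
Fix $\alpha,\gamma>0$. There is $c>0$ such that w.v.h.p.\ the following holds. If $\lambda_i\geq\alpha\sqrt{\log N}$ and at least $N^\gamma$ eigenvalues lie within $N^{-1/2}$ of $\lambda_i$, then $\|u_i\|_\infty\leq n^{-c}$.
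\end{proposition}

\begin{proposition}[Centre of the spectrum]\label{prop:centre}
There are $\alpha_*,c>0$ such that w.v.h.p.\ $\|u_i\|_\infty\leq n^{-c}$ whenever $|\lambda_i|\leq\alpha_*\sqrt{\log N}$.
\end{proposition}

For the first proposition we take $\alpha_0=\alpha/2$ and let $\lambda$ range over the grid $J\cap N^{-1}\mathbb Z$. We equip $\RR^N$ with the Hilbert norm
\[
\|w\|_\lambda^2=\|(H-\lambda)w\|^2+N^{-2}\|w\|^2 .
\]

\begin{definition}
For a face $x$, let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of
\[
T_x:(\RR^N,\|\cdot\|_\lambda)\to\RR^{n-d},\qquad T_xw=\big(b_\tau(x)\,\delta w(\tau)\big)_{\tau\supset x}.
\]
For an integer $r\geq1$, we call $x$ \emph{$r$-open} if $\sum_{k>r}\sigma_k^2\geq nr$.
\end{definition}

Thus $x$ is open if many independent approximate eigenvectors are visible on its cofaces. We show that eigenvectors are small at open faces, that openness passes to neighbouring faces, and that a cluster of eigenvalues makes many faces open.

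\begin{lemma}\label{lem:row}
W.v.h.p.\ the following holds for all $\lambda$ in the grid and all $r$ with $\log^3n\leq r\leq n$. If $x$ is $r$-open and $F$ is a set of at most $r/\log^2n$ faces, then some vector $w$ vanishing on $F\cup\{x\}$ satisfies
\[
\|(H-\lambda)w-e_x\|+\|w\|/N\leq L/\sqrt r .
\]
\end{lemma}

\begin{proof}
Fix $\lambda,r,x,F$, and put $h=(h_\tau)_{\tau\supset x}$. If $w(x)=0$, then \eqref{eq:cavity} gives
\begin{equation}\label{eq:row}
(H-\lambda)w=(H^x-\lambda)w+Vw+(h^\top T_xw)\,e_x,\qquad\|Vw\|\leq Cn^{-1/2}\|T_xw\|.
\end{equation}
The first two terms on the right vanish at $x$.

Suppose that $x$ is $r$-open. Then $\sigma_k^2\geq nr/(k\log n)$ for some $k>r$. Intersect the top $k$ singular directions with the space of vectors vanishing on $F\cup\{x\}$. By \eqref{eq:row} we obtain a space $\cV$ of such vectors, of dimension at least $k/2$, on which
\begin{equation}\label{eq:V}
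\|(H^x-\lambda)w\|+\|w\|/N\leq C\Big(\frac{k\log n}{nr}\Big)^{1/2}\|T_xw\|.
\end{equation}

The existence of a pair $(k,\cV)$ with these properties depends only on $H^x$. When one exists, choose it as a function of $H^x$, and let $\Pi$ be the orthogonal projection onto $T_x\cV$. By \eqref{eq:V}, $T_x$ is injective on $\cV$, so $\Pi$ has rank at least $k/2$. Since $h$ is independent of $H^x$, (I3) gives $\|\Pi h\|^2\geq k/(4n)$, except with probability $2e^{-cr}$.

Take $w\in\cV$ with $T_xw=\Pi h/\|\Pi h\|^2$. Then $h^\top T_xw=1$ and $\|T_xw\|\leq2\sqrt{n/k}$, and the claim follows from \eqref{eq:row} and \eqref{eq:V}. There are only $\exp(Cr/\log n)$ sets $F$, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:propagate}
W.v.h.p.\ the following holds for all $\lambda$ in the grid, all $r$ with $\log^3n\leq r\leq n^{c_0}$, and all $t\in(0,1)$. Suppose that at least $tn$ cofaces $\tau$ of a face $y$ contain an $r$-open face $x_\tau\notin Z\cup\{y\}$. Then $y$ is $r'$-open with $r'=\lfloor tr/L\rfloor$, provided that $r'\geq1$.
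\end{lemma}

\begin{proof}
Let $x\notin Z$ be $r$-open, and let $F\not\ni x$ have at most $r/\log^2n$ elements. Take $w$ from Lemma~\ref{lem:row}, and let $g=Re_x$, so that $(H-\lambda)g=-e_x+Ug$. By \eqref{eq:decay},
\[
\|Ug\|\leq Ln^{-c_0/2},\qquad\|g_F\|\leq L\sqrt{r/n}.
\]
Both are at most $L/\sqrt r$. Hence $w'=w+g-g_F$ satisfies
\begin{equation}\label{eq:visible}
w'_F=0,\qquad w'(x)=R_{xx}\geq c/\ell,\qquad\|w'\|_\lambda\leq L/\sqrt r .
\end{equation}

Let $\varphi_\tau$ represent the functional $w\mapsto\delta w(\tau)$ in the Hilbert space $(\RR^N,\|\cdot\|_\lambda)$. Consider any $2r'$ of the cofaces in the hypothesis. For one of them, $\tau$, apply \eqref{eq:visible} with $x=x_\tau$, and with $F$ the set of all other faces of these $2r'$ cells. The face $x_\tau$ lies in no other coface of $y$. It follows that $\varphi_\tau$ has squared distance at least $r/L$ from the span of the other $2r'-1$ vectors.

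The inverses of these squared distances are the diagonal entries of the inverse Gram matrix (cf.\ \cite[Lemma A.4]{TV}). The singular values $s_i$ of the family therefore satisfy $\sum_is_i^{-2}\leq r'L/r$. For any subspace $\cU$ of dimension at most $r'$, the Cauchy--Schwarz inequality gives
\[
\sum_{\tau\text{ in the family}}\dist(\varphi_\tau,\cU)^2\geq\sum_{i>r'}s_i^2\geq r'r/L .
\]
Averaging over all families of $2r'$ cofaces yields $\sum_{\tau\supset y}\dist(\varphi_\tau,\cU)^2\geq tnr/L$. The minimum of the left side over $\cU$ is $\sum_{k>r'}\sigma_k(T_y)^2$. This is at least $nr'$ if the power of $\log n$ in the definition of $r'$ is large enough.
\end{proof}

The next lemma says that a family of vectors indexed by cells, which has low rank around most faces, has low rank globally.

\begin{lemma}\label{lem:rank}
Let $v_0,\dots,v_d$ be independent and uniform in $[n]$. Let $\beta$ be a symmetric function of them, with values in the unit ball of a Euclidean space. Suppose that subspaces $\cU(v_1,\dots,v_d)$ of dimension at most $r$ satisfy $\EE\dist(\beta,\cU)^2\leq\zeta$, where $0<\zeta<1$. Then some nonrandom subspace $\cU_0$ satisfies
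\[
\dim\cU_0\leq(r/\zeta)^{2^d},\qquad\EE\dist(\beta,\cU_0)^2\leq9\,\zeta^{2^{-d}} .
\]
\end{lemma}

\begin{proof}
We show that a subspace depending on $v_1,\dots,v_j$, with parameters $(r,\zeta)$, can be replaced by one depending on $v_1,\dots,v_{j-1}$, with parameters $(r^2/\zeta,3\sqrt\zeta)$. Applying this $d$ times proves the lemma.

Let $\Pi$ and $\Pi'$ project onto $\cU(v_1,\dots,v_{j-1},v_j)$ and $\cU(v_1,\dots,v_{j-1},v_0)$. By symmetry, both approximate $\beta$ with mean square error at most $\zeta$. Given $v_1,\dots,v_{j-1}$, they are independent with a common mean $Q$, and $\tr Q\leq r$.

The new subspace is spanned by the eigenvectors of $Q$ with eigenvalue at least $\zeta/r$. Its dimension is at most $r^2/\zeta$. If $\Gamma$ projects onto its orthogonal complement, then
\[
\|\Gamma\beta\|^2=\beta^\top\Gamma\beta\leq\|\Pi\Gamma\Pi'\|_{\mathrm{HS}}+\|\beta-\Pi\beta\|+\|\beta-\Pi'\beta\| .
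\]
Finally, $\EE\|\Pi\Gamma\Pi'\|_{\mathrm{HS}}^2=\EE\tr(Q\Gamma Q\Gamma)\leq\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Put $M=\lceil N^\gamma\rceil$. Choose $r=\lfloor n^\kappa\rfloor$, with $\kappa>0$ so small that $r\leq n^{c_0}$ and $r^{2^{d+1}}\leq M/2$. Then choose $\varepsilon\in(0,1/4)$ so small that $\zeta=N^{-3\cdot2^d\varepsilon}$ satisfies $\zeta^{-(d+1)}\leq\sqrt r$. We work on the events of Theorem~\ref{thm:spread} and of the preceding lemmas. The rest of the argument is deterministic, and probabilities refer only to the auxiliary vertices $v_j$.

Let $\lambda$ be a grid point within $1/N$ of $\lambda_i$. Let $\cW\subset\im P_q$ be spanned by $M$ eigenvectors from the cluster. Then $\|w\|_\lambda^2\leq5\|w\|^2/N$ on $\cW$. Let $\beta_\tau$ be the orthogonal projection of $\sqrt{N/M}\,b_\tau$ onto $\cW$. By \eqref{eq:frame}, the average of $\|\beta_\tau\|^2$ over all cells is at most $C$.

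\emph{Many faces are open.} Let $\cU_0\subset\cW$ have dimension at most $M/2$. Let $u$ be uniform on the unit sphere of its orthogonal complement in $\cW$. The mean of $|\delta u(\tau)|$ over $u$ is at most $\sqrt{2/N}\dist(\beta_\tau,\cU_0)$. On the other hand, by \eqref{eq:frame} and Theorem~\ref{thm:spread}, the average of $|\delta u(\tau)|$ over $\tau$ is at least $\|u\|_1/N\geq N^{-1/2-\varepsilon}$. So the average of $\dist(\beta_\tau,\cU_0)$ is at least $cN^{-\varepsilon}$.

Put $\beta=\beta_\tau/\max(1,\|\beta_\tau\|)$ if $\tau=\{v_0,\dots,v_d\}$ is a cell, and $\beta=0$ if two of the $v_j$ coincide. By the Cauchy--Schwarz inequality, every $\cU_0$ as above satisfies
\[
\EE\dist(\beta,\cU_0)^2\geq cN^{-2\varepsilon}>9\,\zeta^{2^{-d}} .
\]
For a face $x$, let $\cU_x$ minimize $\sum_{\tau\supset x}\dist(\beta_\tau,\cU_x)^2$ among $r$-dimensional subspaces of $\cW$. Since $(r/\zeta)^{2^d}\leq M/2$, Lemma~\ref{lem:rank} shows that $\EE\dist(\beta,\cU_x)^2>\zeta$ for $x=\{v_1,\dots,v_d\}$. Hence, with probability at least $\zeta/2$, this set $x$ is a face and the minimum is at least $n\zeta/2$. Restricting $T_x$ to $\cW$ can only decrease its singular values. For such $x$ we therefore get
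\[
\sum_{k>r}\sigma_k(T_x)^2\geq\frac M5\cdot\frac{n\zeta}2\geq nr ,
\]
so $x$ is $r$-open.

\emph{Every face is open.} Let $y=\{a_1,\dots,a_d\}$ be any face, and put
\[
x_j=\{v_1,\dots,v_j,a_{j+1},\dots,a_d\}.
\]
We show by downward induction that $x_j$ is an $r_j$-open face with probability at least $\pi_j=3^{j-d}\zeta/2$, where $r_d=r$ and $r_{j-1}=\lfloor\zeta r_j/L\rfloor$. The case $j=d$ has just been proved.

Assume the claim for $j$. With probability at least $\pi_j/2-O(1/n)\geq\pi_{j-1}$, the set $x_{j-1}$ is a face and at least $\pi_jn/2$ values of $v_j$ make $x_j$ an $r_j$-open face. By Lemma~\ref{lem:decay}, at most $n^{1-2c_0}+1=o(\zeta n)$ of these values give $x_j\in Z\cup\{x_{j-1}\}$. The others give distinct cofaces $x_{j-1}\cup\{v_j\}$ of $x_{j-1}$. Lemma~\ref{lem:propagate} now shows that $x_{j-1}$ is $r_{j-1}$-open.

Since $x_0=y$ is not random, $y$ is $r_0$-open, with $r_0\geq\zeta^dr/L\geq\sqrt r$. Take $w$ from Lemma~\ref{lem:row} for the face $y$, with $F=\emptyset$. Then
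\[
|u_i(y)|=\big|u_i^\top\big(e_y-(H-\lambda)w\big)+(\lambda_i-\lambda)u_i^\top w\big|\leq Lr^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
This is a standard resolvent argument at a coarse scale. Put $\eta=n^{-1/20}$, $\omega=\lambda+\mathrm i\eta$, $G=(H-\omega)^{-1}$ and $m=\EE G_{xx}$. By symmetry, $m$ does not depend on $x$. By \eqref{eq:cavity} and the Schur complement formula,
\[
G_{xx}^{-1}=D_x-\omega-a^\top(H^x+V-\omega)^{-1}a .
\]
Drop $V$, apply (I3), restore $V$, and then restore row and column $x$, which is a perturbation of rank at most two. This shows that w.v.h.p.\ the quadratic form equals $f+O(Ln^{-1/2}\eta^{-2})$, where $f=\frac1n\sum_{\tau\supset x}c_\tau^\top Gc_\tau$.

By the Sherman--Morrison formula, flipping $\xi_{\tau'}$ changes $f$ by at most $Cn^{-3/2}S_{\tau'}$, where $S_{\tau'}=\sum_{\tau\supset x}|c_\tau^\top Gb_{\tau'}|^2$. We have $S_{\tau'}\leq C\eta^{-2}$, and $\sum_{\tau'}S_{\tau'}\leq Cn^2\eta^{-2}$ by \eqref{eq:frame}. So (I4) gives $f=\EE f+O(Ln^{-1/2}\eta^{-2})$ w.v.h.p. For adjacent faces, symmetry gives $\EE|G_{yz}|^2\leq C/(n\eta^2)$. Hence $\EE f=dm+O(n^{-1/2}\eta^{-1})$.

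Put $\omega'=\omega+dm$, so that $\Imag\omega'\geq\eta$. We have shown that
\[
G_{xx}=(D_x-\omega')^{-1}+O(\eta^5)\quad\text{w.v.h.p.},\qquad m=\EE(D_x-\omega')^{-1}+O(\eta^5).
\]
Taking imaginary parts in the second equation gives $\EE|D_x-\omega'|^{-2}\leq1/d+O(\eta^4)$, and hence $|m|\leq2$. By the Berry--Esseen theorem,
\[
\Imag m\geq\frac{\Pr(|D_x-\operatorname{Re}\omega'|\leq\Imag\omega')}{2\Imag\omega'}-C\eta^5\geq c\,e^{-(|\lambda|+C)^2/2}-C\eta^5 .
\]
For small $\alpha_*$ and $|\lambda|\leq\alpha_*\sqrt{\log N}+1$, this is at least $\sqrt\eta$. Then $|G_{xx}|\leq C\eta^{-1/2}$. Let $\lambda$ run over $\eta\mathbb Z$. If $|\lambda_i-\lambda|\leq\eta$, we conclude that $u_i(x)^2\leq2\eta\Imag G_{xx}\leq C\sqrt\eta$.
\end{proof}

\subsection{Localization}\label{sec:loc}

\begin{proposition}[Localization]\label{prop:loc}
Fix $\alpha\in(1,\sqrt2)$ and $\gamma>0$. With probability tending to one, all but at most $N^{3/2-\alpha^2+\gamma}$ of the indices with $\lambda_i\geq\alpha\sqrt{\log N}$ satisfy $\|u_i\|_\infty^2\geq1-C/\log n$.
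\end{proposition}

We use Section~\ref{sec:trunc} with $\alpha_0\in(1,\alpha)$ close to $\alpha$. For a face $y$, let $\Lambda_y$ be the largest eigenvalue of
\[
H_y=\widehat H+U_ye_ye_y^\top .
\]
On the event of Lemma~\ref{lem:basic},
\[
D_y\leq\Lambda_y\leq\max(D_y,E_0)+C,\qquad\Lambda_y\leq\|H\|,
\]
and the other eigenvalues of $H_y$ are at most $E_0+C$. If $\Lambda_y\in J$, its unit eigenvector $\psi_y$ is proportional to $R(\Lambda_y)e_y$.

We must show that the values $\Lambda_y$ are rarely too close. Adding a cell $\tau$ raises $\Lambda_y$ by about $n^{-1/2}\delta\psi_y(\tau)^2$, so we first bound these influences from below.

\begin{lemma}\label{lem:sector}
W.v.h.p., for all $\lambda\in J$, all faces $y$ and all nonempty $\rho\subset y$, the vector $g=R(\lambda)e_y$ satisfies
\[
\sum_{\tau:\ \tau\cap y=\rho}\delta g(\tau)^2\geq n/L .
\]
\end{lemma}

\begin{proof}
Order the vertices so that those of $y$ come first; this affects only signs. If $|\rho|=d-j$, put $g_\rho(I)=g(\rho\cup I)$ for $j$-subsets $I$ of $[n]\setminus y$. Let $\delta'$ and $\partial'$ be the coboundary and boundary of the full simplex on $[n]\setminus y$. For sets $I$ of size $j+1$ and $j-1$ respectively,
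\begin{equation}\label{eq:split}
\begin{aligned}
\delta g(\rho\cup I)&=\pm\delta'g_\rho(I)+\sum_{v\in\rho}\pm g_{\rho\setminus\{v\}}(I),\\
\partial g(\rho\cup I)&=\pm\partial'g_\rho(I)+\sum_{v\in y\setminus\rho}\pm g_{\rho\cup\{v\}}(I).
\end{aligned}
\end{equation}
By the first identity, it suffices to prove
\begin{equation}\label{eq:sector}
\|\delta'g_\rho\|^2\geq c\,n\,\ell^{-2j-2}.
\end{equation}

Since $\partial H=0$, we have $\lambda\,\partial g=\partial(e_y-Ug)$. Here $U_yg(y)=O(1)$, and off $y$ the vector $Ug$ has norm at most $Ln^{-c_0/2}$ by \eqref{eq:decay}. Hence $\|\partial g\|^2\leq Ln^{1-c_0}$. The second identity in \eqref{eq:split} gives the same bound for $\|\partial'g_\rho\|^2$. By \eqref{eq:hodge},
\[
\|\delta'g_\rho\|^2\geq(n-d)\|g_\rho\|^2-Ln^{1-c_0}.
\]
So \eqref{eq:sector} follows from $\|g_\rho\|\geq c\ell^{-j-1}$, which we prove by induction on $j$. For $j=0$ it is contained in \eqref{eq:R}.

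Let $j\geq1$, and consider the equation $(\lambda-\widehat H)g=e_y$ at the faces $\rho\cup I$. The faces at distance $j-1$ from $y$ contribute
\[
f(I)=\sum_{v\in y\setminus\rho}\pm h_{\rho\cup\{v\}\cup I}\ \delta'g_{\rho\cup\{v\}}(I).
\]
By \eqref{eq:R}, the remaining off-diagonal terms have norm $O(\ell^{-j-1})$. Thus
\[
\|f\|\leq C\ell\|g_\rho\|+C\ell^{-j-1}.
\]
Now expand $\|f\|^2$. Since $h_\tau^2\geq c/n$, the terms with equal $v$ contribute at least $c\ell^{-2j}$, by \eqref{eq:sector} for $j-1$. For $v\neq v'$, the weights $h_{\rho\cup\{v\}\cup I}\,h_{\rho\cup\{v'\}\cup I}$ are centered, independent for different $I$, and $O(1/n)$. By \eqref{eq:series} on $[n]\setminus y$, the cross terms are $O(\ell n^{-1/2})$. Hence $\|f\|\geq c\ell^{-j}$, which completes the induction.
\end{proof}

Let $X=\{x:D_x\geq E-C_2\}\subset Z$, where $C_2$ is a large constant, and put $\nu=N^{-\alpha_0^2/2}$. Given a face $x$, write
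\[
\Delta_y=\min\{1,|\Lambda_y-\Lambda_x|\}\qquad(y\neq x).
\]

\begin{lemma}[Wegner estimate]\label{lem:wegner}
Uniformly over distinct faces $x,y,z$, and over $s\geq n^{-\dist(x,y)/2}$ and $t\geq n^{-\dist(x,z)/2}$,
\begin{align*}
\Pr(x\in X,\ y\in Z,\ \Delta_y\leq s)&\leq N^{o(1)}\nu^2s,\\
\Pr(x\in X,\ y,z\in Z,\ \Delta_y\leq s,\ \Delta_z\leq t)&\leq N^{o(1)}\nu^3st .
\end{align*}
\end{lemma}

\begin{proof}
We prove the second bound; for the first, omit $z$ throughout. Call the event $\cA(s,t)$. Let $1\leq k\leq\dist(x,y)$, put $\eta=n^{-(k-1)/2}$, and let $L_0$ be a sufficiently large power of $\log n$. We claim that if $s,t\geq L_0n^{-k/2}$ and $s<\eta$, then
\begin{equation}\label{eq:step}
\Pr(\cA(s,t))\leq L\,\frac s\eta\,\Pr(\cA(3\eta,3t))+N^{-20}.
\end{equation}

This implies the lemma. Indeed, for $k=d,d-1,\dots,1$ in turn, multiply $s$ and $t$ by $L_0$. Then apply \eqref{eq:step}, or its version with $y$ and $z$ exchanged, to each of $s,t$ that is still below $n^{-(k-1)/2}$. The assumed lower bounds on $s$ and $t$ guarantee the condition on $k$. Each operation costs a factor $L$ in the ratio $\Pr(\cA(s,t))/(st)$, and a negligible additive error. At the end $s,t\geq1$, and \eqref{eq:tail} applies.

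\emph{Choice of cells.} Choose $\rho\subset y$ with $|\rho|=d+1-k$, contained neither in $x$ nor in $z$. If $k<d$ this is possible because $|\rho|\geq2$. If $k=d$ it is possible because $x\cap y=\emptyset$. Let
\[
\cT=\{\tau:\tau\cap(x\cup y\cup z)=\rho\},\qquad|\cT|\leq n^k .
\]
Let $\cT_0$ be the set of $\tau\in\cT$ with $\xi_\tau=0$, and let $\nabla_\tau$ denote the change caused by setting $\xi_\tau=1$. For every function $\Psi$ of the complex,
\begin{equation}\label{eq:ibp}
p\,\EE\sum_{\tau\in\cT_0}\nabla_\tau\Psi=\EE\Big[\Psi\sum_{\tau\in\cT}(\xi_\tau-p)\Big].
\end{equation}

\emph{Influences.} W.v.h.p., Lemmas~\ref{lem:basic}, \ref{lem:decay} and \ref{lem:sector} hold for the complex and for every complex obtained from it by adding one cell. Adding $\tau$ changes $H_x$, $H_y$ and $H_z$ by matrices supported on the faces of $\tau$, with entries $O(n^{-1/2})$. For $\tau\in\cT$, these faces have distance at least $k-1$ from $y$, and at least $k$ from $x$ and $z$. In particular $D_x$ and $D_z$ do not change. The variational principle and \eqref{eq:decay} give
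\begin{equation}\label{eq:upper}
|\nabla_\tau\Lambda_y|\leq Ln^{1/2-k},\qquad
|\nabla_\tau\Lambda_x|\leq Ln^{-1/2-k},\qquad
|\nabla_\tau\Lambda_z|\leq Ln^{-1/2-k},
\end{equation}
each bound being valid when the eigenvalue in question is at least $E-C_2-3$.

Suppose that $x\in X$ and $|\Lambda_y-\Lambda_x|\leq3$. Using $\psi_y$ as a trial vector gives
\[
\sqrt{np(1-p)}\ \nabla_\tau\Lambda_y\geq\delta\psi_y(\tau)^2-\sum_{x'\subset\tau,\ x'\in Z'\setminus\{y\}}\psi_y(x')^2 .
\]
The last sum accounts for the truncation of the diagonal. Only $O(n^{k-1})$ cells with $\tau\cap y=\rho$ lie outside $\cT$, and by \eqref{eq:decay} they contribute at most $L$ to $\sum\delta\psi_y(\tau)^2$. Hence Lemma~\ref{lem:sector} and \eqref{eq:series} give
\[
\sum_{\tau\in\cT_0}\delta\psi_y(\tau)^2
=(1-p)\sum_{\tau\in\cT}\delta\psi_y(\tau)^2-\sum_{\tau\in\cT}(\xi_\tau-p)\,\delta\psi_y(\tau)^2\geq n/L .
\]
Together with \eqref{eq:decay} and \eqref{eq:upper}, this shows that the positive and negative parts of the increments satisfy
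\begin{equation}\label{eq:lower}
\sum_{\tau\in\cT_0}\big(\nabla_\tau(\Lambda_y-\Lambda_x)\big)_+\geq\frac{\sqrt n}L,\qquad
\sum_{\tau\in\cT_0}\big(\nabla_\tau(\Lambda_y-\Lambda_x)\big)_-\leq Ln^{1/2-c_0}.
\end{equation}

\emph{The test function.} Let $\chi(v)=\min\{1,(2-|v|)_+\}$, and put
\[
\Theta=\mathbf 1_{\{x\in X,\,z\in Z\}}\ \chi\Big(\frac{\Lambda_y-\Lambda_x}\eta\Big)\chi\Big(\frac{\Lambda_z-\Lambda_x}t\Big),
\qquad\Psi=\Theta\,\arctan\frac{\Lambda_y-\Lambda_x}s .
\]
If $t\geq1$, we omit the last factor of $\Theta$. Then $\Theta=1$ on $\cA(s,t)$. Both $\Theta$ and all $\nabla_\tau\Theta$ vanish outside $\cA(3\eta,3t)$. By \eqref{eq:upper},
\[
\sum_{\tau\in\cT_0}|\nabla_\tau\Theta|\leq L\sqrt n/\eta+Ln^{-1/2}/t\leq L\sqrt n/\eta .
\]
Where $\Theta\neq0$, each increment of $\Lambda_y-\Lambda_x$ has size at most $s$. All difference quotients of the arctangent factor are then within a constant factor of $s/(s^2+(\Lambda_y-\Lambda_x)^2)$. By \eqref{eq:lower}, the increments of this factor have a nonnegative sum, which is at least $\sqrt n/(Ls)$ on $\cA(s,t)$. Thus w.v.h.p.
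\[
\sum_{\tau\in\cT_0}\nabla_\tau\Psi\geq\frac{\sqrt n}{Ls}\,\mathbf 1_{\cA(s,t)}-\frac{L\sqrt n}\eta\,\mathbf 1_{\cA(3\eta,3t)} .
\]
Finally, $|\sum_{\tau\in\cT}(\xi_\tau-p)|\leq Ln^{k/2}=L\sqrt n/\eta$ w.v.h.p., and $|\Psi|\leq2\Theta\leq2$ always. Substituting into \eqref{eq:ibp} proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
For $x\in X$, extend the notation $\Delta_y$ by $\Delta_x=N^{-1/2}$, and put
\[
\Phi_x=\sum_{y,z\in Z,\ y\neq z}\frac{n^{-\dist(y,z)}}{\Delta_y\Delta_z}\in[0,\infty].
\]
Fix a small $\kappa>0$. Call $x$ \emph{good} if $\Phi_x\leq n^{-\kappa}$, and \emph{bad} otherwise.

\emph{Few faces are bad.} By Lemma~\ref{lem:wegner}, the expected number of $x\in X$ for which some $y\in Z\setminus\{x\}$ has $\Delta_y\leq n^{-\dist(x,y)/2}$ is at most $N^{3/2+o(1)}\nu^2$. For the remaining $x$, decompose $\Delta_y$ and $\Delta_z$ dyadically and apply the lemma again. Since $\sum_zn^{-\dist(y,z)}\leq C$, the expected sum of $\Phi_x$ over these $x$ is at most
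\[
N^{o(1)}\big(N^{3/2}\nu^2+N^2\nu^3\big)\leq N^{3/2-\alpha_0^2+o(1)} .
\]
The first term comes from pairs containing $x$, and the inequality uses $\alpha_0>1$. Take $\alpha_0$ close to $\alpha$ and $\kappa$ small. By Markov's inequality, with probability tending to one there are at most $N^{3/2-\alpha^2+\gamma}$ bad faces.

\emph{Good faces determine eigenvalues.} List the faces of $Z$ in decreasing order of $\Lambda$. If $\lambda_i\geq E$, then by Weyl's inequality at least $i$ faces have $\Lambda_y\geq D_y\geq E-C$. The $i$-th face $x$ of the list therefore belongs to $X$. It remains to prove that $u_i$ is localized if this face is good.

Let $x$ be good. The terms of $\Phi_x$ containing $x$ show that $\Delta_y\geq cn^\kappa N^{-1/2}$ for all $y\in Z\setminus\{x\}$. Put $\lambda_\pm=\Lambda_x\pm N^{-1/2}$. For $\lambda\in[\lambda_-,\lambda_+]$ consider the Birman--Schwinger matrix
\[
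K(\lambda)=I-U^{1/2}R(\lambda)U^{1/2}\qquad\text{on }\RR^Z .
\]
Since $\lambda-H=R^{-1}-U$ and $R>0$, the number of negative eigenvalues of $K(\lambda)$ is the number of eigenvalues of $H$ above $\lambda$. For the same reason, $K_{yy}<0$ if and only if $\Lambda_y>\lambda$. The identity $(\lambda-H_y)Re_y=K_{yy}e_y$, together with \eqref{eq:R} and \eqref{eq:decay}, gives
\[
|K_{yy}|\geq\min\{1,|\lambda-\Lambda_y|\}/L,\qquad|K_{yz}|\leq Ln^{-\dist(y,z)/2}\quad(y\neq z).
\]
Thus $|K_{yy}|\geq\Delta_y/L$ on the whole interval when $y\neq x$, and at its endpoints when $y=x$. At $\lambda=\lambda_\pm$ we get
\begin{equation}\label{eq:HS}
\sum_{y\neq z}\frac{K_{yz}^2}{|K_{yy}K_{zz}|}\leq L\Phi_x<\frac14 .
\end{equation}
Hence $K(\lambda_\pm)$ has as many negative eigenvalues as negative diagonal entries. These numbers are $i-1$ at $\lambda_+$ and $i$ at $\lambda_-$. It follows that $\lambda_i\in[\lambda_-,\lambda_+]$.

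\emph{The eigenvector.} The vector $\phi=U^{1/2}u_i$ satisfies $K(\lambda_i)\phi=0$ and $u_i=RU^{1/2}\phi$. At $\lambda=\lambda_i$, the bound \eqref{eq:HS} still holds for the sum over $y,z\neq x$. The equations $(K\phi)_y=0$ for $y\neq x$ therefore give
\[
\sum_{y\neq x}|K_{yy}|\,\phi_y^2\leq4\phi_x^2\sum_{y\neq x}\frac{K_{xy}^2}{|K_{yy}|}\leq L\Phi_xN^{-1/2}.
\]
As $|K_{yy}|\geq N^{-1/2}$ for $y\neq x$, we obtain $\sum_{y\neq x}\phi_y^2\leq Ln^{-\kappa}$. So $u_i$ differs from $U_xu_i(x)Re_x$ by at most $Ln^{-\kappa/2}$ in norm. By \eqref{eq:R}, the vector $Re_x$ has norm $O(\ell^{-2})$ off $x$, and $U_x\leq C\ell$. Hence $u_i(x)^2\geq1-C/\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the symmetry $p\leftrightarrow1-p$, every statement proved for the upper tail also holds for the lower tail.

(a) By \eqref{eq:tail}, the number of faces with $D_x\geq\alpha\sqrt{\log N}\pm C$ has mean $N^{1-\alpha^2/2+o(1)}$. For $\alpha>\sqrt2$ this tends to zero. Nonadjacent faces have independent degrees, so the variance is at most the mean plus $nN^{1-\alpha^2+o(1)}$. For $\alpha<\sqrt2$ this is negligible compared with the squared mean, because $d\geq2$. The claim follows from Chebyshev's inequality, Weyl's inequality and $\|A\|\leq C$.

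(b) Proposition~\ref{prop:centre} covers all eigenvalues with $|\lambda_i|\leq\alpha_*\sqrt{\log N}$. Cover the rest of $[-\|H\|,\|H\|]$ by $O(\ell\sqrt N)$ intervals of length $N^{-1/2}$. Proposition~\ref{prop:cluster}, with parameters $\alpha_*$ and $\gamma/2$, applies to every interval containing at least $N^{\gamma/2}$ eigenvalues. The other intervals contain $O(\ell N^{1/2+\gamma/2})\leq N^{1/2+\gamma}$ eigenvalues in total.

(c) Apply Proposition~\ref{prop:loc} to both tails, with $\gamma/2$ in place of $\gamma$.
\end{proof}

\end{document}
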